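\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{reduction}{Reduction}

\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Gc}{\mathfrak{G}_{\mathtt{comp}}}
\newcommand{\Gl}{\mathfrak{G}_{\mathtt{ll}}}
\newcommand{\Gm}{\mathfrak{G}_{\mathtt{ml}}}
\newcommand{\E}{\mathbb{E}}

\title{Long, Unpredictable Text can be Tokenised Almost Optimally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the worst case, tokenisation admits no constant-factor approximation unless $\mathsf{P}=\mathsf{NP}$.
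We prove that it can be approximated arbitrarily well on unpredictable text, with no increase in the vocabulary budget $K$.
We assume a fixed alphabet, documents of average length at least $\log^2K$, and an efficiently checkable condition saying that common strings do not have predictable endings.
Large samples from any source with a constant min-entropy rate meet this condition with high probability, even if the source is otherwise adversarial.
On such data, the $K$ most frequent short substrings are within a factor $1+O(1/\log\log K)$ of the best compression, and within $1+O(\log\log K/\log K)$ of the best unigram log-likelihood.
If local repeats are also rare, a randomised algorithm attains the compression bound with $K$ merges.
For direct compression the rate is optimal: over three letters, some ratio $1+\Omega(1/\log\log K)$ cannot be achieved on such data unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
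\end{abstract}

\section{Introduction}

Choosing a tokeniser means choosing a limited number of strings from which to assemble a corpus.
Theory and practice disagree about how hard this is.
\citet{kastreva2026apx} prove that, unless $\mathsf{P}=\mathsf{NP}$, no efficient algorithm comes within a factor $N^{1-\varepsilon}$ of the best compression on all datasets of length $N$.
On natural language, however, tokenisers have been certified to lie within about $1\%$ of the optimum \citep{tempus2026}, and within a few percent without pre-tokenisation \citep{du2026}.
\citet{kastreva2026apx} close by asking for an explanation:
\begin{quote}
\emph{which property of a dataset makes it easy to tokenise?}
\end{quote}

Earlier work does not settle this.
Tokenisation was first shown to be $\mathsf{NP}$-hard and $\mathsf{APX}$-hard \citep{whittington2025,kozma2024,kastreva2025}, and then to have no constant-factor approximation \citep{kastreva2026apx,ion2026,bastan2026,baliga2026}.
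The known worst-case algorithms for the token count lose a nearly linear factor \citep{ion2026}, or enlarge both the vocabulary and the token count by unbounded factors \citep{bastan2026}.\footnote{Better guarantees exist for the number of symbols \emph{saved}, including an approximation scheme on fixed alphabets \citep{ion2026}. They do not bound the ratio of the symbols that remain.}
Near-optimal dictionaries built from probable strings are known for memoryless and Markov sources \citep{tunstall1967,savari1997,rajaraman2024}.
Those analyses compare a dictionary with the source's entropy rate, and need tokens that are long relative to its memory.
Natural text has dependencies far longer than a token.
This leaves three questions:
\begin{quote}
\emph{(i) is there a checkable condition, allowing arbitrary long-range structure, under which direct tokenisation is easy?
(ii) can merges do equally well?
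(iii) how close to the optimum can one get?}
\end{quote}

We answer these questions for fixed alphabets and long documents.
For (i), we define a statistic $\delta$, the fraction of a dataset covered by common strings with predictable endings.
Ranking substrings by frequency is then within $1+O(\delta)+o(1)$ of optimal whenever $\delta\le\frac12$, under both compression and log-likelihood (\S\ref{sec:direct}).
For (ii), we give a merge sequence that asymptotically matches the best \emph{direct} compression when $\delta$ vanishes and local repeats are rare (\S\ref{sec:bottomup}).
For (iii), we show that our error term for direct compression, $1/\log\log K$, is optimal up to a constant factor unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (\S\ref{sec:hard}).
Table~\ref{tab:summary} compares these results with the worst case.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Tokeniser & Objective & Ruled out in the worst case & Achieved here\\
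\midrule
direct & compression & $N^{1-\varepsilon}$ & $1+O(1/\log\log K)$, optimal\\
direct & log-likelihood & $N^{1-\varepsilon}$ & $1+O(\log\log K/\log K)$\\
bottom-up & compression & $o(N/\log N)$ & $1+O(1/\log\log K)$\\
bottom-up & log-likelihood & $o(\log N)$ & open\\
\bottomrule
\end{tabular}
\caption{Approximation ratios. The third column is due to \citet{kastreva2026apx}. The fourth holds for fixed alphabets, long documents and $\delta=0$; the bottom-up bound also needs rare local repeats. Optimality is for three letters and assumes $\mathsf{NP}\not\subseteq\mathsf{BPP}$.}
\label{tab:summary}
\end{table}

The upper bounds have a common cause.
The worst-case reductions of \citet{kastreva2026apx} build datasets on which a slightly insufficient budget is ruinous.
Unpredictable text has no such critical budgets: any vocabulary can be replaced by a much smaller one, at little cost, by moving token boundaries slightly to the left.

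\section{Tokenisation}

A \textbf{dataset} $\D$ is a multiset of $M$ documents of total length $N$, over an alphabet $\Sigma$ of size $q\ge2$.
A \textbf{vocabulary} $\V\supseteq\Sigma$ has \textbf{budget} $K$ if $|\V|-q\le K$.
Logarithms are in base $2$, and we write
\[
k=\log K .
\]
Polynomial time means polynomial in $N+K$.

\subsection{Objectives and Classes of Tokenisers}

A \textbf{direct tokeniser} may segment documents into tokens of $\V$ in any way.
Its \textbf{compression} $\Gc(\V)$ is the least number of tokens in a segmentation of $\D$.
If a segmentation has $T$ tokens and uses token $u$ exactly $f_u$ times, its \textbf{unigram negative log-likelihood} is $\Gl=\sum_u f_u\log(T/f_u)$.
We also treat the \textbf{marginal} version used by \texttt{UnigramLM} \citep{kudo2018}.
For a distribution $\pi$ on $\V$, this is
\[
\Gm(\pi)=-\log\sum_{\langle t_1,\dots,t_T\rangle}\ \prod_{i=1}^T\pi(t_i),
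\]
where the sum runs over all segmentations of $\D$.
We write $\Gc^\star$, $\Gl^\star$ and $\Gm^\star$ for the optima over direct tokenisers with budget $K$.
These optima place no limit on token lengths.
Taking $\pi(u)=f_u/T$ shows that $\Gm^\star\le\Gl^\star$.

A \textbf{bottom-up tokeniser} with budget $K$ is a sequence of at most $K$ \textbf{merges} $(u,v)$.
Starting from characters, each merge in turn scans the documents from left to right and replaces adjacent tokens $u,v$ by the token $uv$.
Such a tokeniser always leaves at least $\Gc^\star$ tokens.

\subsection{Unpredictable Datasets}

Let $c(u)$ be the number of possibly overlapping occurrences of $u$ in $\D$.
Let $u^{-d}$ be $u$ without its last $d$ characters.
Fix an integer $r\ge1$, the \textbf{horizon}.

\begin{defin}
A string $u$ is \textbf{common} if $|u|\,c(u)\ge N/(Kk)$.
A common string is \textbf{regular} if
\[
c(u^{-jr})\ge2^j\,c(u)\qquad\text{for every integer $j\ge1$ with }jr<|u|,
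\]
and \textbf{predictable} otherwise.
The \textbf{predictability} $\delta$ of $(\D,K)$ is the fraction of positions of $\D$ that lie in an occurrence of a predictable string.
The instance is \textbf{admissible} if $\delta\le\frac12$ and $N/M\ge k^2$.
\end{defin}

In words, the ending of a regular string carries at least one bit per $r$ characters.
For bottom-up tokenisers we need a second statistic.

\begin{defin}
A position $i$ is \textbf{repetitive} if some string of length $\lceil\sqrt k\rceil$ starts at two different positions of its document, both within distance $k^2$ of $i$.
We write $\gamma$ for the fraction of repetitive positions.
\end{defin}

Both statistics are computable in polynomial time.
\emph{Throughout, $q$ and $r$ are constants, hidden constants depend only on them, and $K$ exceeds a constant depending only on them.}

A little randomness makes both statistics small.
Consider a dataset with fixed document lengths, generated one character at a time.
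Call its source \textbf{$h$-unpredictable} if, given everything generated so far, no value of the next $h$ characters of a document has probability above $\frac12$.
This is the min-entropy condition of \citet{chor1988}, imposed at every position.
It requires no stationarity, bounded memory, or independence between documents.
It also covers smoothed analysis \citep{spielman2004}: if each character of an arbitrary corpus is independently resampled uniformly with probability $\sigma$, the source is $\lceil2/\sigma\rceil$-unpredictable.

\begin{proposition}\label{prop:source}
Let $\D$ come from an $h$-unpredictable source, with documents of length at most $\Lambda$, and set $r=3h$.
There is a constant $C_0$ such that, if $N\ge C_0K\Lambda\log^2N$, then $\delta=0$ and $\gamma\le1/k$ with probability $1-O(1/k)$.
\end{proposition}

The proof is in App.~\ref{app:source}.
The size assumption is only slightly stronger than asking that $K$ tokens cannot memorise much of the dataset.

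\section{Direct Tokenisation of Unpredictable Text is Easy}\label{sec:direct}

List the substrings of $\D$ with lengths between $2$ and $k^2$ by decreasing count, putting shorter strings first among ties.
For $K'\le K$, the \textbf{frequency vocabulary} $\F_{K'}$ consists of $\Sigma$ and the first $K'$ strings of this list, or all of them if there are fewer.

\begin{theorem}\label{thm:comp}
On every admissible instance,
\[
\Gc(\F_K)\le\Big(1+O\Big(\frac1{\log\log K}+\delta\Big)\Big)\Gc^\star .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in App.~\ref{app:comp}.
Take an optimal segmentation, trim $d_1$ characters from a token, and hand them to the next one.
The trimmed token is $2^{d_1/r}$ times more frequent, so it belongs to a much smaller set of strings.
The next token now has up to $q^{d_1}$ variants, which we offset by trimming a larger number $d_2$ of characters from it.
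The shifts grow geometrically, so we can continue for $\Omega(\log k)$ tokens before spending one extra token to reset them.
The result uses so few distinct tokens that those outside $\F_K$ hardly ever occur.
\end{proof}

\begin{theorem}\label{thm:ll}
On every admissible instance, one can compute in polynomial time a distribution $\rho$ on $\F_K$ and a segmentation of $\D$ over $\F_K$ such that
\[
\max\{\Gl,\ \Gm(\rho)\}\le\Big(1+O\Big(\frac{\log\log K}{\log K}+\delta\Big)\Big)\Gm^\star .
\]
As $\Gm^\star\le\Gl^\star$, this ratio holds for both likelihood objectives.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in App.~\ref{app:ll}.
After grouping short tokens, any unigram model pays at least $\log(N/c(u))-O(\log k)$ bits per token $u$ on average.
Trimming $O(\log k)$ characters puts a regular token into $\F_K$, and spelling these characters out costs only $O(\log k)$ bits.
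\end{proof}

\section{Bottom-up Compression of Unpredictable Text is Easy}\label{sec:bottomup}

A merge sees only two adjacent tokens and cannot be undone.
Merges can nevertheless find a nearly optimal segmentation.

\begin{theorem}\label{thm:bu}
There is a randomised polynomial-time algorithm which, on every admissible instance, outputs at most $K$ merges that leave an expected number of tokens at most
\[
\Big(1+O\Big(\frac1{\log\log K}+\delta+\gamma\Big)\Big)\Gc^\star .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in App.~\ref{app:bu}.
We merge the text into short pieces and colour each piece by a random function of its content.\footnote{Steering merges by random labels is an idea from recompression \citep{jez2016}. Here the labels pass a signal from each finished token to its successor.}
Pieces of the rare colour $0$ grow rightwards until they leave a frequency vocabulary, and then stop just before a piece of colour $1$.
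All other pieces of colour $1$ are absorbed by their left neighbours.
The surviving ones thus mark where the next tokens should start, and we repeat with colours $1,2,\dots$
\end{proof}

When $K$ is bounded by a constant, all vocabularies and merge sequences can be enumerated in polynomial time.
Theorems~\ref{thm:comp} and~\ref{thm:bu} therefore give the following.

\begin{corollary}
On instances with $N/M\ge k^2$ and $\delta\le1/\log k$, direct tokenisation under compression has a polynomial-time approximation scheme.
If also $\gamma\le1/\log k$, bottom-up tokenisation under compression has a randomised one.
\end{corollary}

\section{The Rate for Direct Compression is Optimal}\label{sec:hard}

The term $1/\log\log K$ came from the geometric growth of the shifts.
We now build a source on which this growth is unavoidable, and on which avoiding shifts altogether is $\mathsf{NP}$-hard.

\subsection{Gap Vertex Cover on Cubic Graphs}

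We use the following fact \citep{alimonti2000,chlebik2006}.
There is a constant $\varepsilon_0\in(0,1)$ such that, given a cubic graph with $n$ vertices and an integer $\tau\le n$, it is $\mathsf{NP}$-hard to tell whether its smallest vertex cover has size at most $\tau$ ($\mathsf{YES}$) or at least $\tau+\varepsilon_0n$ ($\mathsf{NO}$).

\subsection{Reducing from Vertex Cover}

\begin{reduction}\label{red}
Let $\Sigma=\{0,1,\#\}$, and let $p\ge102$ be an integer constant with
\begin{equation}\label{eq:p}
\frac{36}{\varepsilon_0}\sum_{d\ge p}2^{-d/2}\log d\le\frac{\varepsilon_0}{100}.
\end{equation}
Let $\iota$ be the least multiple of $p-1$ that is at least $\log(2n)$, and let $s=100\iota$.
The \textbf{types} are the $n$ vertices and $f=\lceil\varepsilon_0n/12\rceil$ \textbf{fillers}.
They receive distinct identifiers $\mathtt{id}(x)\in\{0,1\}^\iota$.
A \textbf{block} of type $x$ is
\[
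[x]=A\circ\#\#\circ\mathtt{spread}(\mathtt{id}(x)\circ A).
\]
Here $A\in\{0,1\}^s$ is uniformly random, and $\mathtt{spread}$ cuts its argument into groups of $p-1$ bits and inserts a new random bit before each group.
The block's \textbf{payload} consists of $A$ and the inserted bits, and has $\nu=s+101\iota/(p-1)\le1.01s$ bits.
A \textbf{unit} is
\[
[\phi]\ \#\ [x]\ \#\ [y]\ \#\ [\phi']\ [z],
\]
where the fillers $\phi,\phi'$, the oriented edge $(x,y)$, the vertex $z$ and the five payloads are independent and uniform.
Set $K=(n+\tau+3f)2^\nu$.
A document consists of $\lceil k\rceil$ independent units; call its length $\Lambda$.
The dataset consists of $M=K\Lambda^4$ independent documents.
\end{reduction}

A separator that one of two neighbours must absorb is the gadget of \citet{whittington2025} and \citet{kastreva2025}.
Writing a block's content twice is borrowed from the codewords of \citet{kastreva2026apx}.
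We use the repetition for a new purpose: the last $d$ characters of a block add only $d/p$ bits to its own token, but $d$ bits to the next token.

\begin{theorem}\label{thm:hard}
There are constants $r$ and $c_0>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm approximates direct tokenisation under compression within $1+c_0/\log\log K$ on admissible three-letter instances with $\delta=0$ and $\gamma\le1/k$.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in App.~\ref{app:hard}.
A vertex cover of size $\tau$ gives one token per block.
Without a small cover, a constant fraction of the boundaries must be displaced or irregular.
A displacement almost always doubles from one boundary to the next, so it forces extra tokens within $O(\log k)$ blocks.
\end{proof}

Theorems~\ref{thm:ll} and~\ref{thm:hard} separate two objectives that are both $N^{1-\varepsilon}$-inapproximable in the worst case.
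On unpredictable text, likelihood can be approximated much more closely than compression.

\section{Conclusion}

We gave a checkable condition under which long documents over a fixed alphabet can be tokenised almost optimally at the exact budget.
Any constant rate of random noise enforces it on a large enough corpus.
For direct compression, we determined the order of the best achievable error, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$.
Whether bottom-up tokenisation under log-likelihood is also easy on such text remains open.

\section*{Limitations}

Our bounds are asymptotic, and they give no useful numerical guarantee at today's vocabulary sizes.
We have not measured $\delta$ or $\gamma$ on real corpora.
The length assumption excludes pre-tokenised word lists.
Theorem~\ref{thm:bu} concerns a purpose-built merge sequence, and says nothing about the one that \texttt{BPE} selects.
Finally, our lower bound covers only direct compression, and uses three letters and a randomised reduction.

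\appendix

\section{Proofs for Direct Tokenisation}

In this appendix and the next, the instance is admissible, and
\[
\ell=2rk,\qquad w=\Big\lfloor\frac{k}{4\log q}\Big\rfloor,\qquad\delta'=\delta+\frac2k .
\]
There are at most $2q^{2w}\le2\sqrt K$ strings of length at most $2w$.
We repeatedly use that the counts of all strings of any one length sum to at most $N$.

\begin{lemma}[Regular strings]\label{lem:regular}\leavevmode
\begin{enumerate}
\item[(a)] Every regular $u$ satisfies $c(u)\le2^{1-|u|/r}N$ and $|u|\le\ell$.
\item[(b)] If $u$ is regular and $d<|u|$ is a multiple of $r$, then $c(u^{-d})\ge2^{d/r}N/(Kk\ell)$.
\item[(c)] In a segmentation with at most $2K$ distinct tokens, the non-regular tokens cover at most $\delta'N$ positions.
\item[(d)] $\Gc^\star=\Omega(N/k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $j=\lceil|u|/r\rceil-1$. Then $N\ge c(u^{-jr})\ge2^{|u|/r-1}c(u)$.
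As $u$ is common, this gives $2^{|u|/r}\le2Kk|u|$, which fails for $|u|\ge2rk$ when $K$ is large.
Part (b) follows from regularity and $c(u)\ge N/(Kk\ell)$.
For (c), predictable tokens cover at most $\delta N$ positions, and each token that is not common covers fewer than $N/(Kk)$.
Parts (a) and (c) give $\Gc^\star\ge(1-\delta')N/\ell$, which proves (d).
\end{proof}

\begin{lemma}[Frequency vocabularies]\label{lem:freq}
$\F_{K'}$ is closed under taking non-empty substrings.
Every string $u\notin\F_{K'}$ of length at most $k^2$ has $c(u)\le Nk^2/K'$.
\end{lemma}

\begin{proof}
A proper substring of a string is shorter and at least as frequent, so it is a character or is listed earlier.
If $u$ occurs in $\D$ but is not selected, then $K'$ listed strings have count at least $c(u)$, and their counts sum to at most $Nk^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comp} (Compression)}\label{app:comp}

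\begin{lemma}[Shrinking the vocabulary]\label{lem:shrink}
Let $b=k^{3/4}$.
There is a vocabulary $\V'$ with $|\V'|\le2^{-b}K$, whose tokens have length at most $k^2$, such that
\[
\Gc(\V')\le\big(1+O(1/\log k+\delta)\big)\Gc^\star .
\]
\end{lemma}

\begin{proof}
Define shifts $d_0=0$ and $d_j=r\lceil d_{j-1}\log q+2b\rceil$.
By induction, $d_j\le C^jb$ for $C=r(\log q+3)$.
Let $m=\lfloor\log_C(w/b)\rfloor=\Theta(\log k)$, so that $d_j\le w$ for all $j\le m$.

\paragraph{Step 1. Removing long non-regular tokens.}
Take an optimal segmentation, and cut each non-regular token $t$ into $\lceil|t|/w\rceil$ parts of length at most $w$.
By Lemma~\ref{lem:regular}(c), the result has at most $\Gc^\star+\delta'N/w$ tokens.
Every token longer than $w$ is now regular.

\paragraph{Step 2. Shifting the boundaries.}
Divide the tokens of each document into groups of $m$ consecutive ones, allowing the last group to be smaller.
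Process each group $t_1,t_2,\dots$ from left to right, keeping a \textbf{carry} $z_j$ of length at most $d_j$.
The carry $z_0$ is empty.
\begin{itemize}
\item If $|t_j|\le w$, output the token $z_{j-1}t_j$, and let $z_j$ be empty.
\item If $|t_j|>w$, output the token $z_{j-1}t_j^{-d_j}$, and let $z_j$ be the last $d_j$ characters of $t_j$.
\end{itemize}
At the end of the group, output the carry as one more token if it is non-empty.
This is a segmentation of $\D$ with at most
\[
(1+1/m)\big(\Gc^\star+\delta'N/w\big)+M
\]
tokens.
By Lemma~\ref{lem:regular}(d) and $M\le N/k^2$, this is within the claimed bound.

\paragraph{Step 3. Counting distinct tokens.}
Let $\V'$ consist of $\Sigma$ and the tokens output in Step 2.
Their lengths are at most $w+\ell\le k^2$.
Characters, tokens of the first kind, and final carries have length at most $2w$, so there are at most $2\sqrt K$ of them.

For tokens of the second kind, fix $j$.
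By Lemma~\ref{lem:regular}, $t_j^{-d_j}$ has length at most $\ell$ and count at least $2^{d_j/r}N/(Kk\ell)$.
There are at most $Kk\ell^22^{-d_j/r}$ such strings, and at most $2q^{d_{j-1}}$ possible carries $z_{j-1}$.
As $2^{d_j/r}\ge q^{d_{j-1}}2^{2b}$, we get
\[
|\V'|\le2\sqrt K+2mk\ell^2\,2^{-2b}K\le2^{-b}K.\qedhere
\]
\end{proof}

Theorem~\ref{thm:comp} follows from the next lemma, since $\F_{K_1}\subseteq\F_K$.
The unused budget will pay for the merges in App.~\ref{app:bu}.

\begin{lemma}\label{lem:spare}
Let $K_1=\lceil2^{-k^{2/3}}K\rceil$. Then $\Gc(\F_{K_1})\le(1+O(1/\log k+\delta))\Gc^\star$.
\end{lemma}

\begin{proof}
Take an optimal segmentation over $\V'$, and spell out in characters every token outside $\F_{K_1}$.
By Lemma~\ref{lem:freq}, this adds at most
\[
|\V'|\cdot k^2\cdot\frac{Nk^2}{K_1}\le k^4\,2^{k^{2/3}-k^{3/4}}N=O(N/k^2)
\]
tokens, which is $O(\Gc^\star/k)$ by Lemma~\ref{lem:regular}(d).
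\end{proof}

\subsection{Proof of Theorem~\ref{thm:ll} (Log-Likelihood)}\label{app:ll}

Write $I(u)=\log(N/c(u))\ge0$ and $R=N\log k/k$.
Let $\pi$ be an optimal distribution, so that $\Gm(\pi)=\Gm^\star$, and let $\V$ be its vocabulary.

\paragraph{Step 1. Grouping tokens into phrases.}
Every segmentation over $\V$ determines a coarser one, whose parts we call \textbf{phrases}.
A token longer than $w$ is its own phrase.
Each maximal run of other tokens in a document is grouped from the left, closing a phrase once its length exceeds $w$ or the run ends.
A phrase thus consists of at most $2w$ tokens, and either lies in $\V$ or has length at most $2w$.
In particular, there are at most $2K$ distinct phrases.

A phrase of length at most $w$ is followed by a token longer than $w$ or by the end of a document.
There are hence at most $P_0=2N/w+M=\Theta(N/k)$ phrases.
The number of possible phrase segmentations is at most
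\[
\sum_{j\le P_0}\binom Nj\le w^{P_0}(1+1/w)^N=2^{O(R)} .
\]

\paragraph{Step 2. A lower bound on the optimum.}
Let $\bar\pi$ be the distribution of the concatenation of $j$ independent samples from $\pi$, where $j$ is uniform in $\{1,\dots,2w\}$.
The segmentations that give rise to phrases $u_1,\dots,u_P$ have total weight at most $\prod_i2w\,\bar\pi(u_i)$.
By Step 1, some phrase segmentation $u_1,\dots,u_P$ therefore satisfies
\[
\sum_i\log\frac1{\bar\pi(u_i)}\le\Gm^\star+O(R).
\]
It uses each phrase $u$ at most $c(u)$ times.
By Gibbs' inequality, the left-hand side is thus at least
\[
\sum_i\log\frac{P}{c(u_i)}=\sum_iI(u_i)-P\log\frac NP .
\]
Since $x\log(N/x)$ increases on $(0,N/e]$, we have $P\log(N/P)\le P_0\log(N/P_0)=O(R)$. Hence
\begin{equation}\label{eq:info}
\sum_iI(u_i)\le\Gm^\star+O(R).
\end{equation}
By Lemma~\ref{lem:regular}, regular phrases cover at least $(1-\delta')N$ positions and satisfy $I(u)\ge|u|/r-1$.
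So \eqref{eq:info} also gives $\Gm^\star\ge(1-\delta')N/r-O(R)=\Omega(N)$.

\paragraph{Step 3. The algorithm.}
Give each $u\in\F_K$ the weight $c(u)/(2Nk^2)$, plus $1/(2q)$ if it is a character.
These weights sum to at most $1$, so normalising them gives a distribution $\rho$ that is at least as large on every token.
The algorithm outputs $\rho$ and a segmentation minimising the \textbf{cost} $\sum_t\log(1/\rho(t))$, found by dynamic programming.
This cost is at least $\Gm(\rho)$ by definition, and at least the segmentation's $\Gl$ by Gibbs' inequality.
It thus suffices to exhibit one cheap segmentation.

Let $d=r\lceil\log(2k^3\ell)\rceil=O(\log k)$, and consider the phrases from Step 2.
If $u_i$ is regular and longer than $d$, Lemma~\ref{lem:regular}(b) gives $c(u_i^{-d})\ge2Nk^2/K$.
Then $u_i^{-d}\in\F_K$ by Lemma~\ref{lem:freq}.
We write $u_i$ as this token followed by $d$ characters, at cost at most
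\[
I(u_i)+\log(2k^2)+d\log(2q).
\]
We spell out all other phrases in characters. They cover at most $dP+\delta'N$ positions.
By \eqref{eq:info}, the total cost is at most $\Gm^\star+O(R+\delta N)$.
As $\Gm^\star=\Omega(N)$, this proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:bu} (Bottom-up Compression)}\label{app:bu}

For a finite set of pairs of strings, its \textbf{round} is the merge sequence listing these pairs by non-decreasing total length.

\begin{lemma}\label{lem:round}
After a round, no two adjacent tokens form one of its pairs.
\end{lemma}

\begin{proof}
The merge $(u,v)$ leaves no adjacent occurrence of $u,v$.
Later merges of the round only create tokens longer than both $u$ and $v$, and they never make two existing tokens newly adjacent.
\end{proof}

\subsection{The Merge Sequence}

Set
\[
a=\lceil\sqrt k\rceil,\qquad g=\lceil k^{3/5}\rceil,\qquad L=\lceil k\log^3k\rceil,\qquad J=\lceil L/w\rceil+2=O(\log^3k).
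\]
Let $\U$ consist of $\F_{K_1}$ and all non-empty strings of length at most $w$.
Let $\W=\{uz: u\in\U,\ 0\le|z|\le g\}$.
Then $\U$ is closed under non-empty substrings, and $\W$ under non-empty prefixes.

Colour the strings in $\Sigma^a$ independently.
Each gets colour $0$ with probability $a/(k\log k)$, and otherwise a uniform colour in $\{1,\dots,J\}$.
For $|u|\ge a$, let $\chi(u)$ be the colour of the first $a$ characters of $u$.
The algorithm outputs the following rounds.
\begin{enumerate}
\item All pairs $(u,v)$ with $|uv|\le2a$.
\item All pairs $(u,v)$ with $|u|\le2a$ and $|v|<a$.
\item For $j=0,\dots,J-2$, two rounds, each restricted to pairs with $|u|,|v|\ge a$ and $uv\in\W$:
\begin{itemize}
\item $\mathtt{grow}_j$: the pairs with $\chi(u)=j$ and $\chi(v)>j$, except those with both $u\notin\U$ and $\chi(v)=j+1$;
\item $\mathtt{clear}_j$: the pairs with $\chi(u)>j$ and $\chi(v)=j+1$.
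\end{itemize}
\item All pairs $(u,v)$ with $|uv|\le w$.
\end{enumerate}
Stages 1, 2 and 4 have $O(k\sqrt K)$ merges.
Stage 3 has at most
\[
2J(k^2+g)|\W|\le2J(k^2+g)(K_1+2\sqrt K)\cdot2q^g=2^{-k^{2/3}+O(k^{3/5})}K
\]
merges.
The sequence therefore respects the budget, and it can be written down in polynomial time.

After stage 1, tokens have length at most $2a$, and adjacent tokens have total length above $2a$.
The neighbours of a token shorter than $a$ are thus longer than $a$, and stage 2 attaches this token to its left neighbour, if it has one.
Call the resulting tokens \textbf{pieces}.
All pieces are shorter than $3a$.
All have length at least $a$, except possibly the first piece of a document.

A \textbf{seed} is a piece of colour $0$.
A \textbf{segment} runs from a seed up to, but excluding, the next seed, or else to the end of the document.
No merge of stage 3 has a right token of colour $0$, so none crosses the boundary of a segment.
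A segment is \textbf{good} if its length is at most $L$ and, for each colour in $\{1,\dots,J\}$, any $g$ consecutive positions of the segment include the start of a piece of that colour.

\subsection{Analysis}

\begin{lemma}[Good segments]\label{lem:good}
After stage 3, every token of a good segment, except possibly its last, lies outside $\U$.
\end{lemma}

\begin{proof}
We show by induction that, until the segment is \emph{finished} in the sense below, it reads
\[
t_0,\dots,t_{j-1},\ t,\ v_1,v_2,\dots
\]
just before $\mathtt{grow}_j$, where:
\begin{enumerate}
\item[(i)] $\chi(t_i)=i$ and $t_i\notin\U$ for all $i<j$;
\item[(ii)] $\chi(t)=j$, and every $v_i$ has colour above $j$;
\item[(iii)] every piece of colour above $j$ that starts after the first position of $t$ still starts a token.
\end{enumerate}
This holds for $j=0$.
By (i), each $t_i$ is longer than $w$.
So $j<L/w\le J-2$ whenever the invariant holds, and the rounds do not run out.

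\emph{The round $\mathtt{grow}_j$.}
Within the segment, only $t$ can be the left token of a merge, and it keeps its colour as it grows.
Let $t_j$ be the shortest extension of $t$ that either ends the segment, or lies outside $\U$ and is followed by a piece of colour $j+1$.
By (iii), $t_j$ ends at a current token boundary, and no piece of colour $j+1$ starts inside $t$.
As the segment is good, $t_j$ exceeds its longest prefix in $\U$ by at most $g$ characters.
So $t_j$ and all its prefixes lie in $\W$.
By Lemma~\ref{lem:round}, the round extends $t$ until it equals $t_j$, and by the exception in $\mathtt{grow}_j$ it goes no further.

If $t_j$ ends the segment, we call the segment finished.
It then has no token of colour above $j$, so the rest of stage 3 leaves it unchanged, and the lemma follows from (i).

\emph{The round $\mathtt{clear}_j$.}
Otherwise, $t_j\notin\U$.
All tokens to its right have colour above $j$, and the first of them has colour $j+1$.
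This token is not merged with $t_j$, as $\chi(t_j)=j$.
Pieces of colour above $j+1$ to the right of $t_j$ continue to start tokens throughout the round, which gives (iii) for $j+1$.
In particular, this applies to colour $J$.

Now take any adjacent tokens $u,v$ to the right of $t_j$ with $\chi(v)=j+1$.
No piece of colour $J$ starts in $uv$ after its first position.
As the segment is good, $|uv|\le g\le w$, and so $uv\in\W$.
By Lemma~\ref{lem:round}, no such pair survives the round.
The only remaining token of colour $j+1$ is thus the one following $t_j$, which gives (ii) for $j+1$.
\end{proof}

Call a position \textbf{bad} if it lies in no good segment.

\begin{lemma}[Bad positions]\label{lem:bad}
The expected number of bad positions is $O((\gamma+\log^3k/k)N)$.
\end{lemma}

\begin{proof}
At most $\gamma N+ML$ positions are repetitive or among the first $L$ of their document.
This is within the claimed bound, as $M\le N/k^2$.
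Fix any other position $i$.
The pieces do not depend on the colouring.
Those starting within distance $L/2$ of $i$ have distinct prefixes of length $a$, and so have independent colours.
Moreover, any $x$ consecutive positions of a document include the starts of at least $\lfloor x/(3a)\rfloor$ pieces.

Position $i$ lies in a good segment if the following all hold:
\begin{itemize}
\item a seed starts in the $\lfloor L/2\rfloor$ positions ending at $i$;
\item a seed starts in the $\lfloor L/2\rfloor$ positions after $i$, unless the document has fewer positions left;
\item any $g$ consecutive positions of the document in this range include the start of a piece of each colour $1,\dots,J$.
\end{itemize}
The probability that one of these fails is at most
\[
2\exp\big(-\Omega(\log^2k)\big)+LJ\exp\big(-\Omega(k^{1/10}/\log^3k)\big)=O(1/k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bu}]
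Let $Z$ be the number of seeds and $Y$ the number of bad positions.
At most $N/a$ pieces have a colour, so $\E Z\le N/(k\log k)$.

As $\U$ is closed under substrings, an optimal segmentation over $\U$ has a boundary strictly inside every occurrence of a string outside $\U$.
By Lemma~\ref{lem:good}, the good segments therefore hold at most $\Gc(\U)+Z$ tokens after stage 3.
At most this many final tokens meet a good segment.

Every other final token lies in one of at most $Z+M$ maximal runs of bad positions within a document.
After stage 4, adjacent tokens have total length above $w$, so a run of $x$ positions contains at most $2x/w+1$ tokens.
As $\Gc(\U)\le\Gc(\F_{K_1})$, the total number of tokens is at most
\[
\Gc(\F_{K_1})+2Z+M+2Y/w .
\]
Taking expectations and applying Lemmas~\ref{lem:spare}, \ref{lem:bad} and \ref{lem:regular}(d) proves the theorem.
\end{proof}

\section{Proof of Proposition~\ref{prop:source} (Random Sources)}\label{app:source}

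\paragraph{Step 1. Concentration of counts.}
Number the positions of $\D$ in the order in which they are generated.
Fix a non-empty string $u$, a string $v$ of length $r$, and a residue class modulo $r$.
For $i$ in this class, let $Y_i$ indicate that an occurrence of $u$ ends at $i$.
Let $X_i$ indicate that, in addition, $v$ follows it in the same document.

Given the first $i$ characters, $Y_i$ and all earlier variables of the class are determined, and $X_i=1$ with probability at most $Y_i/8$.
As $9/8<2^{1/4}$, the conditional expectation of $2^{X_i-Y_i/4}$ is at most $1$.
Hence $\E\prod_i2^{X_i-Y_i/4}\le1$.
By Markov's inequality, $\sum_iX_i\le\frac14\sum_iY_i+t$ except with probability $2^{-t}$.

Let $L_1=r\lceil\log N\rceil+1$.
There are $N^{O(1)}$ choices of a class and of $u,v$ with $|uv|\le L_1$.
For a suitable $t=\Theta(\log N)$, with probability at least $1-1/N$ all these pairs thus satisfy $c(uv)\le c(u)/4+rt$.
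In particular,
\begin{equation}\label{eq:halve}
|uv|\le L_1\text{ and }c(uv)\ge2rt\quad\Longrightarrow\quad c(u)\ge2c(uv).
\end{equation}

\paragraph{Step 2. Bounding $\delta$.}
If a string of length $L_1$ had count at least $2rt$, applying \eqref{eq:halve} $\lceil\log N\rceil$ times would give a character with count above $N$.
So all strings with count at least $2rt$ are shorter than $L_1$.
A common string has count at least $N/(Kk\Lambda)\ge C_0\log N$, which is at least $2rt$ for large $C_0$.
Repeated use of \eqref{eq:halve} shows that it is regular. Hence $\delta=0$.

\paragraph{Step 3. Bounding $\gamma$.}
Let $a=\lceil\sqrt k\rceil$, and fix positions $i<i'$ in one document.
Given the text before $i'$, at most one string of length $a$ can start at both, even if the two occurrences overlap.
The probability that it does is at most $2^{-\lfloor a/h\rfloor}$.
So $\E\gamma\le(2k^2+1)^22^{-\lfloor a/h\rfloor}=O(1/k^2)$, and Markov's inequality completes the proof.\qed

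\section{Proof of Theorem~\ref{thm:hard} (Optimality)}\label{app:hard}

We may assume that $n$ is large, so that $3f\le\varepsilon_0n/3$.
Then $K\le3n\,2^\nu\le2^{1.02s+1}$, and $s\le k\le2s$.
Each document has $B=5\lceil k\rceil$ blocks, each longer than $2s$, and $k^2\le\Lambda=O(k^2)$.
As $s=O(\log n)$, Reduction~\ref{red} runs in polynomial time.

Any $p+1$ consecutive characters of a document include an inserted bit or a bit of the first copy of some $A$.
Such a bit is uniform given all earlier characters, so the source is $(p+1)$-unpredictable.
We set $r=3(p+1)$.
As $N=K\Lambda^5$ and $\log N=O(k)$, Proposition~\ref{prop:source} applies.
With probability $1-o(1)$, the instance is thus admissible, with $\delta=0$ and $\gamma\le1/k$.

\subsection{The Forward Implication}

\begin{lemma}\label{lem:yes}
On $\mathsf{YES}$ instances, $\Gc^\star\le MB$.
\end{lemma}

\begin{proof}
Fix a vertex cover of size at most $\tau$.
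For every payload, take the tokens $[x]$ for all vertices $x$, the tokens $\#[x]\#$ for all $x$ in the cover, and the tokens $[\phi]$, $[\phi]\#$ and $\#[\phi]$ for all fillers $\phi$.
These are at most $K$ tokens.
Depending on whether $x$ or $y$ is in the cover, a unit is segmented as
\[
\big\langle[\phi],\ \#[x]\#,\ [y],\ \#[\phi'],\ [z]\big\rangle
\qquad\text{or}\qquad
\big\langle[\phi]\#,\ [x],\ \#[y]\#,\ [\phi'],\ [z]\big\rangle.\qedhere
\]
\end{proof}

\subsection{The Backward Implication}

\begin{lemma}\label{lem:no}
There is a constant $c_1>0$ such that, on $\mathsf{NO}$ instances, every fixed vocabulary $\V$ with budget $K$ needs at least $B(1+c_1/\log k)$ tokens in expectation to segment a random document.
\end{lemma}

\begin{proof}
Fix a shortest segmentation over $\V$ of every possible document.

\paragraph{Step 1. Tokens hold few random bits.}
Call an interval of positions \textbf{rich} if it shows at least $1.05s$ distinct payload bits, counting the two copies of a bit of $A$ once.
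A rich interval spells a member of $\V$ with probability at most $(K+3)2^{-1.05s}=O(n^{-3})$.
Let $\mathcal{E}$ be the event that no rich interval does.
There are at most $\Lambda^2$ intervals, so $\mathcal{E}$ has probability $1-O(1/n)$.
Let $X$ be the number of tokens minus $B$ if $\mathcal{E}$ holds, and $0$ otherwise.

\paragraph{Step 2. Irregular boundaries cost tokens.}
Assume $\mathcal{E}$.
The \textbf{core} of a block is the block without its first and last $s/4$ characters; its length is at least $1.5s$.
The two copies of a bit are more than $s$ positions apart.
Hence $t$ consecutive characters of a block show at least $\min(t,s)-\iota-2$ distinct payload bits.

Suppose a token meets two consecutive cores, and contains $t_1,t_2>s/4$ characters of their blocks.
As it is not rich,
\[
\min(t_1,s)+\min(t_2,s)<1.05s+2\iota+4\le1.1s .
\]
This forces $t_1,t_2<s$ and $t_1+t_2<1.1s$.
The token therefore meets no third core, and covers fewer than $0.6s$ core positions.

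Let each token that meets a core split one unit of charge equally among the cores it meets.
Call a core \textbf{intact} if it lies inside one token, and \textbf{broken} otherwise.
An intact core receives charge $1$.
A broken core receives at least $\frac32$, since two tokens that each meet two cores cannot cover it.
If $\beta_1$ cores are broken and $\beta_2$ tokens meet no core, then $X\ge\beta_1/2+\beta_2$.

A \textbf{junction} is the place between two consecutive blocks, including the separator if there is one.
It is \textbf{clean} if both cores are intact and their tokens are adjacent.
We count the two ends of the document as unclean junctions.
The number of unclean junctions is then at most
\[
2\beta_1+\beta_2+2\le4X+2 .
\]

\paragraph{Step 3. Displacements double.}
The \textbf{lag} of a clean junction is the number of characters of the left block that lie in the right token; it is at most $s/4$.
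The junction is \textbf{deep} if its lag is at least $p$.
A block is a \textbf{stall of size $d$} if both its junctions are clean, the left one has lag $d\ge p$, and the right one has lag below $2d$.

Fix a block and a size $d\le s/4$.
Consider the interval that starts with the last $d$ characters of the previous block and omits only the last $\min(2d,s/4)$ characters of this block.
If the block is a stall of size $d$, this interval spells a prefix of one of the at most $K$ non-character tokens.
The interval shows $d$ distinct payload bits of the previous block.
It also shows this block's identifier, its string $A$, and all but at most $2d/p$ of its inserted bits.
The block's type is uniform over $n$ or $f$ values, as the graph is regular, and is independent of the payloads.
The probability of such a stall is therefore at most
\[
K\cdot\frac1f\cdot2^{-\nu-d+2d/p}\le\frac{36}{\varepsilon_0}\,2^{-d/2}.
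\]

Partition the deep junctions into maximal chains of consecutive junctions along which the lag at least doubles at each step.
A chain whose last lag is $d$ has at most $\log d\le\log s$ members.
By maximality, either the next junction is unclean or the next block is a stall of size $d$.
Let $H$ be the number of unclean or deep junctions if $\mathcal{E}$ holds, and $0$ otherwise.
By Step 2 and \eqref{eq:p},
\begin{equation}\label{eq:H}
\E H\le(4\,\E X+2)(1+\log s)+\frac{\varepsilon_0B}{100}.
\end{equation}

\paragraph{Step 4. Small displacements encode a vertex cover.}
Call a unit \textbf{tidy} if $\mathcal{E}$ holds and the six junctions touching its blocks are clean and not deep.
Let $\eta$ be the probability that a uniformly chosen unit of a random document is not tidy.
We show that $\eta\ge\varepsilon_0/4$.

Say that a token \textbf{represents} a block if it contains $\#\#$ exactly once, and contains the string obtained from the block by deleting its first $s/4$ and last $p-1$ characters.
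Each deleted character is a bit of $A$ whose other copy remains, and $\#\#$ fixes the alignment.
A token thus represents at most one block, that is, one type with one payload.
Call such a token \textbf{marked} if it contains a third $\#$, and \textbf{plain} otherwise.

In a tidy unit, every block is represented by the token containing its core.
The token of $[z]$ is plain, as no separator touches $[z]$.
The token of $[x]$ or that of $[y]$ is marked, as one of them contains the separator between these blocks.

Now choose one independent uniform payload for every vertex, giving each vertex a block.
Let $Q_0$ be the set of vertices whose block is represented by a plain token of $\V$, and $Q_1$ the set of those whose block is represented by a marked one.
As each token represents at most one block,
\[
\E|Q_0|+\E|Q_1|\le2^{-\nu}K=n+\tau+3f .
\]
By the previous paragraph, $\E|Q_0|\ge(1-\eta)n$, and $Q_1$ misses at most an $\eta$ fraction of the $\frac32n$ edges in expectation.
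Adding one endpoint of each missed edge gives a vertex cover of expected size at most
\[
\tau+3f+\tfrac52\eta n\le\tau+\tfrac13\varepsilon_0n+\tfrac52\eta n .
\]
On a $\mathsf{NO}$ instance this is at least $\tau+\varepsilon_0n$, so $\eta\ge\varepsilon_0/4$.

\paragraph{Step 5. Combining the bounds.}
A document has $B/5$ units, and each junction touches at most two of them. Hence
\[
\frac{\varepsilon_0B}{20}\le\frac{\eta B}5\le2\,\E H+O(B/n).
\]
Together with \eqref{eq:H}, and as $B/\log s\to\infty$, this gives $\E X=\Omega(B/\log k)$.
The expected number of tokens is at least $B\Pr[\mathcal{E}]+\E X=B-O(B/n)+\E X$, which proves the lemma.
\end{proof}

\subsection{Deciding Vertex Cover}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Consider a $\mathsf{NO}$ instance.
Tokens longer than $\Lambda$ are never used, so at most $3^{(\Lambda+1)K}$ vocabularies matter.
For each of them, the token counts of the $M$ documents are independent and lie in $[0,\Lambda]$.
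By Hoeffding's inequality, their average falls more than $1$ below its mean with probability at most $\exp(-2M/\Lambda^2)=\exp(-2K\Lambda^2)$.
By a union bound and Lemma~\ref{lem:no}, with probability $1-o(1)$,
\[
\Gc^\star\ge MB\Big(1+\frac{c_1}{\log k}\Big)-M>MB\Big(1+\frac{c_0}{\log k}\Big),\qquad\text{where }c_0=\frac{c_1}2 .
\]

Suppose that a polynomial-time algorithm achieves ratio $1+c_0/\log k$ on the instances in the theorem.
Run it on the output of Reduction~\ref{red}, and accept exactly if it returns a vocabulary within the budget that uses at most $MB(1+c_0/\log k)$ tokens.
By Lemma~\ref{lem:yes}, we accept $\mathsf{YES}$ instances with probability $1-o(1)$.
By the bound above, we reject $\mathsf{NO}$ instances with probability $1-o(1)$.
Hence $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{proof}

\end{document}
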